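\documentclass[a4paper]{amsart}
\usepackage{amsthm,amsfonts,amssymb,amsmath}
\usepackage{geometry}

\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Mat}{\mathrm{Mat}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Sur}{\mathrm{Sur}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\St}{\mathrm{St}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\coker}{coker}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BF}{\mathbb{F}}
\newcommand{\BQ}{\mathbb{Q}}
\newcommand{\BZ}{\mathbb{Z}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ques}[theorem]{Question}

\title[Secondary and higher-order terms in the Cohen-Lenstra law]{Secondary and higher-order terms in the Cohen-Lenstra law for random matrices with independent entries}
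\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fix a prime $p$ and an integer $m\geq 0$. Xu and Zhu found the secondary term, of size $p^{-n}$, in the cokernel distribution of a Haar random $n\times(n+m)$ matrix over $\BZ_p$. We treat matrices with independent entries that take no value modulo $p$ with probability above a fixed $\gamma<1$. For the cokernel modulo a fixed power of $p$, we prove an expansion to every order $R$, with error $\gamma^{(R+1)n+o(n)}$ in total variation. For identically distributed entries and a fixed finite cokernel, we compute the secondary term explicitly. Besides the Haar term, it counts zero rows and columns and proportional pairs of rows and columns. In particular, we determine exactly which entry distributions have the same secondary term as Haar measure.
\end{abstract}
\maketitle

\section{Introduction}
\subsection{Cohen-Lenstra heuristic}
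Let $p$ be a prime and $m\geq 0$ an integer, and write $\eta_i(p)=\prod_{j=1}^{i}(1-p^{-j})$. The weights
\[
w_m(G)=\frac{\eta_\infty(p)/\eta_m(p)}{|G|^m|\Aut(G)|}
\]
form a probability measure on the isomorphism classes of finite abelian $p$-groups. For odd $p$, Cohen and Lenstra \cite{CL} conjectured that $w_0$ and $w_1$ describe the $p$-parts of the class groups of imaginary and real quadratic fields. One explanation, going back to Friedman and Washington \cite{FW}, is that $w_m$ is the limiting law of the cokernel of a Haar random $n\times(n+m)$ matrix over $\BZ_p$.

A matrix presenting a class group has no reason to be Haar distributed, so it matters that the limit is universal. Throughout the paper $N=n+m$, $M$ is a random matrix in $\Mat_{n\times N}(\BZ_p)$, and $\coker M=\BZ_p^n/M\BZ_p^N$. For $1/p\leq\gamma<1$, we call $M$ \emph{$\gamma$-spread} if its entries are independent and
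\[
\Prob(M_{ij}\equiv x \bmod p)\leq\gamma\qquad\text{for all } i,j,x.
\]
Wood \cite{W19} proved that $\Prob(\coker M\simeq G)\to w_m(G)$ for such matrices when $\gamma$ is fixed. Our subject is the difference between this probability and its limit.

\subsection{Error term beyond the Haar model}
Write $\rk G=\dim_{\BF_p}G/pG$. For Haar random $M$, the main theorem of Xu and Zhu \cite{XZ} states that
\begin{equation}\label{eq:XZ}
\Prob(\coker M\simeq G)=w_m(G)+\lambda_m(G)p^{-n}+O(p^{-2n}),\qquad
\lambda_m(G)=w_m(G)\,\frac{1+p^{-m}-p^{\rk G}}{p-1}.
\end{equation}
They use the second term to motivate a conjecture on the error term for class groups.

For general entries, the published results that we know of are upper bounds. Suppose that the entries are independent copies of $\xi$, let $\xi'$ be a further independent copy, and put
\[
\beta=\Prob(\xi\equiv\xi'\bmod p).
\]
Then $\beta\geq 1/p$, with equality exactly when $\xi$ is uniform modulo $p$. For square matrices, Maples \cite{Ma} gave the error bound $O(e^{-c(1-\gamma)n})$ with an unspecified $c>0$. Lvov \cite[Theorems 1.1 and 2.2]{L26} works over finite local rings. Over $\BZ/p^d\BZ$, he bounds the total variation distance to the Haar model by $O(\vartheta^n)$ for every $\vartheta>\sqrt\beta$. Shen \cite{Sh} obtained exponential bounds for symmetric and alternating matrices.

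\begin{ques}
Is the term $\lambda_m(G)p^{-n}$ universal? If not, what replaces it, and can the expansion be continued without the symmetry of Haar measure?
\end{ques}

For $k\geq1$ and $t\in(\BZ/p^k\BZ)^\times$, put
\[
\alpha_k=\Prob(\xi\equiv0\bmod p^k),\qquad \beta_{k,t}=\Prob(\xi\equiv t\xi'\bmod p^k),
\]
and define
\begin{align*}
\kappa_k(n)&=n\alpha_k^{N}+\binom n2\sum_t\beta_{k,t}^{N}
+p^{-km}\Big(N\alpha_k^{n}+\binom N2\sum_t\beta_{k,t}^{n}\Big),\\
\phi_k(G)&=p^{km}|\Sur(G,\BZ/p^k\BZ)|-p^{(k-1)m}|\Sur(G,\BZ/p^{k-1}\BZ)|.
\end{align*}
Here $\Sur$ denotes the set of surjective homomorphisms. The four terms of $\kappa_k(n)$ are expected counts, modulo $p^k$, of zero rows, of proportionalities between two rows, and of the same for columns. Our first result gives the secondary term for every nondegenerate $\xi$.

\begin{theorem}\label{thm:second}
Let the entries of $M$ be independent copies of a random $\xi\in\BZ_p$ that is not almost surely constant modulo $p$. Put $k_0=2$ if $\xi$ is uniform modulo $p$, and $k_0=1$ otherwise. For every finite abelian $p$-group $G$ there is $0<\sigma<\beta$ such that
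\[
\Prob(\coker M\simeq G)=w_m(G)+\lambda_m(G)p^{-n}+w_m(G)\sum_{k\geq k_0}\phi_k(G)\kappa_k(n)+O(\sigma^n).
\]
The sum is finite. Both $\sigma$ and the implicit constant depend only on $p$, $m$, the law of $\xi$ and the exponent of $G$.
\end{theorem}

\begin{corollary}\label{cor:criterion}
For $\xi$ as in Theorem \ref{thm:second}, the formula
\[
\Prob(\coker M\simeq G)=w_m(G)+\lambda_m(G)p^{-n}+o(p^{-n})
\]
holds for every $G$ if and only if $\xi$ is uniform modulo $p$, $\alpha_2<1/p$ and $\beta_{2,1}<1/p$.
\end{corollary}

For example, for odd $p$ and a square matrix of independent fair bits, the secondary term is $-w_0(G)\,n(n+1)2^{-n}$ (Corollary \ref{cor:bernoulli}). Theorem \ref{thm:second} is a $p$-adic counterpart of the principle that a discrete real random matrix is singular mainly because of zero or repeated rows and columns, see Jain, Sah and Sawhney \cite{JSS}. Here the effect of these rare events has to be separated from a main term of constant size.

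We deduce Theorem \ref{thm:second} from an expansion to all orders, in which the entries need not have the same law. For a finite abelian $p$-group $K$, set $\mu(K)=(-1)^sp^{\binom s2}$ if $K\simeq\BF_p^s$, and $\mu(K)=0$ if $pK\neq0$. For a finite abelian $p$-group $Q$, define
\[
\phi_Q(G)=\sum_{K\leq Q}\mu(K)\,|Q/K|^m\,|\Sur(G,Q/K)|,\qquad c_Q=\BE\,\phi_Q(\coker M).
\]
Thus $\phi_{\BZ/p^k\BZ}=\phi_k$, while $\phi_Q=c_Q=1$ for trivial $Q$. Lemma \ref{lem:fourier} expresses $c_Q$ as a finite sum in the Fourier coefficients of the entries. Let $\CA_d$ be the set of isomorphism classes of finite abelian groups killed by $p^d$, and let $w_{m,d}$ be the image of $w_m$ under $G\mapsto G/p^dG$.

\begin{theorem}\label{thm:all}
Fix $p$, $m$, $\gamma\in[1/p,1)$ and integers $d\geq1$, $R\geq0$. There are $C$ and $n_0$, depending only on these, such that the following holds. If $n\geq n_0$, $M$ is $\gamma$-spread and $X=\coker M\otimes\BZ/p^d\BZ$, then
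\[
\sum_{G\in\CA_d}\bigg|\Prob(X\simeq G)-w_{m,d}(G)\sum_{\substack{Q\in\CA_d\\ \rk Q\leq R}}\frac{c_Q\,\phi_Q(G)}{|Q|^m|\Aut(Q)|}\bigg|
\leq\gamma^{(R+1)n}\,n^{C\sqrt n}.
\]
Moreover $|c_Q|\leq\gamma^{n\rk Q}n^{C\sqrt n}$ for every $Q$ in the inner sum.
\end{theorem}

\begin{remark}
For Haar matrices, $\gamma=1/p$ and $c_Q=\mu(Q)|Q|^{-n}$ by Lemma \ref{lem:fourier}. So the base $\gamma^{R+1}$ is attained for every $R$, and the case $R=2$ recovers \eqref{eq:XZ} for each fixed $G$. One feature of \cite{XZ} is not extended: the constant in \eqref{eq:XZ} is uniform in $G$, whereas ours are uniform only over groups of bounded exponent.
\end{remark}

For identically distributed entries, all terms exponentially larger than $p^{-n}$ have an elementary form.

\begin{theorem}\label{thm:poly}
Let $\xi$, $M$ and $G$ be as in Theorem \ref{thm:second}, and let $\epsilon>0$. There are finitely many numbers $\rho_i\in(1/p,1)$ and real polynomials $P_i$, independent of $n$, such that
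\[
\Prob(\coker M\simeq G)=w_m(G)+\sum_iP_i(n)\rho_i^n+O\big((1/p+\epsilon)^n\big).
\]
The implicit constant depends on $p$, $m$, $G$, $\epsilon$ and the law of $\xi$.
\end{theorem}

The terms are given by \eqref{eq:explicit}. Their number can tend to infinity as $\epsilon\to0$, see Remark \ref{rmk:infinite}.

\subsection{Random matrices over finite fields}
Let $r_M$ be $n$ minus the rank of $M$ modulo $p$, and let $\pi_m(i)=w_{m,1}(\BF_p^i)$. For uniform matrices, Fulman and Goldstein \cite{FG} found the order of the distance between the law of $r_M$ and $\pi_m$, and Xu and Zhu \cite{XZ} found its leading constant. For biased entries, the limiting probability of invertibility is due to Charlap, Rees and Robbins \cite{CRR}, and Masol \cite{Mas} expanded the probability of full rank over $\BF_2$ in powers of a small parameter. Over prime fields, we obtain the following extension of the formula in \cite{XZ}.

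\begin{corollary}\label{cor:corank}
For fixed $p$, $m$, $\gamma$ and every $\gamma$-spread $M$,
\[
\sum_{i\geq0}|\Prob(r_M=i)-\pi_m(i)|=\frac{2\pi_m(0)}{p-1}\,\big|\BE\,p^{r_M}-1-p^{-m}\big|+O\big(\gamma^{2n}n^{C\sqrt n}\big).
\]
If the entries are copies of a fixed $\xi$ that is neither constant nor uniform modulo $p$, this equals $2\pi_m(0)\kappa_1(n)+O(\sigma^n)$ for some $\sigma<\beta$.
\end{corollary}

The Markov chains of \cite{XZ} are not available for general entries. We use instead the surjection moments of Wood \cite{W17,W19}, combining M\"obius inversion with Fourier analysis as in \cite{CRR}. Section \ref{sec:moments} shows that the moments at groups of rank $O(\sqrt n)$ determine the law to any exponential accuracy. Section \ref{sec:sums} contains the main new step, which is that $c_Q$ gains a factor $\gamma^n$ for each generator of $Q$. Our proof exploits cancellation, by splitting a double character sum into pieces that factor exactly over rows and columns. The results above are proved in Section \ref{sec:proofs}.

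\section{Moments of random abelian $p$-groups}\label{sec:moments}
From now on a group is a finite abelian $p$-group, $\ell(G)=\log_p|G|$, and $H<G$ means that $H$ is a proper subgroup. The rank is subadditive in extensions and does not increase in subgroups or quotients. In particular $G$ has at most $|G|^{\rk G}$ subgroups.

\subsection{M\"obius inversion}
We use three known facts. First, the M\"obius function of a subgroup lattice takes the value $\mu(K'/K)$ on the interval $[K,K']$, see \cite{Ha}. Hence
\begin{equation}\label{eq:inversion}
|H|^m|\Sur(G,H)|=\sum_{K\leq H}\phi_{H/K}(G).
\end{equation}
Second, Weisner's theorem (the dual form of \cite[Corollary 3.9.3]{St}) gives
\begin{equation}\label{eq:weisner}
\sum_{K\leq B,\ K+A=B}\mu(K)=0\qquad\text{if }0\neq A\leq B.
\end{equation}
Third, if $Y$ has law $w_m$, then by \cite[Lemma 3.2]{W19},
\begin{equation}\label{eq:CL}
\BE|\Sur(Y,H)|=|H|^{-m}.
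\end{equation}

\begin{lemma}\label{lem:goursat}
If $Y$ has law $w_m$, then for all groups $Q$ and $H$,
\[
|H|^m\,\BE\big[\phi_Q(Y)\,|\Sur(Y,H)|\big]=|Q|^m|\Sur(H,Q)|,\qquad
\BE\big[|\phi_Q(Y)|\,|\Sur(Y,H)|\big]\ll_{Q,m}|Q|^{\rk H}.
\]
\end{lemma}

\begin{proof}
A pair of surjections from $Y$ to $Q$ and to $H$ is a surjection from $Y$ to a subgroup $L\leq Q\times H$ that projects onto both factors. By Goursat's lemma, such $L$ correspond to pairs consisting of a subgroup $K\leq Q$ and a surjection $H\to Q/K$, and then $|L|=|H||K|$. So \eqref{eq:CL} gives
\begin{equation}\label{eq:goursat}
|Q|^m|H|^m\,\BE\big[|\Sur(Y,Q)|\,|\Sur(Y,H)|\big]=\sum_{K\leq Q}|Q/K|^m|\Sur(H,Q/K)|.
\end{equation}
M\"obius inversion over the quotients of $Q$ proves the first claim. The second follows from \eqref{eq:goursat} for the quotients of $Q$, since $|\Sur(H,Q/K)|\leq|Q|^{\rk H}$.
\end{proof}

\begin{remark}
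For $m=0$, identity \eqref{eq:goursat} is due to Lvov \cite[Theorem 3.21]{L24}, who also builds eigenfunctions of a Markov chain on groups from triangular combinations of the functions $|\Sur(\cdot,H)|$. The vector $(\pi_m(i)\phi_1(\BF_p^i))_i$ is proportional to the eigenvector that produces the secondary term in \cite{XZ}.
\end{remark}

\subsection{From moments to total variation}
The next theorem is a truncated form of the inversion formula of Sawin and Wood \cite{SW}. Alternating bounds of this kind are used by Sawin \cite{Sa}.

\begin{theorem}\label{thm:stability}
Let $\Delta$ be a finite signed measure on $\CA_d$ and $D\geq1$ an integer. Suppose that
\[
\Big|\sum_G\Delta(G)\,|\Sur(G,H)|\Big|\leq\delta,\qquad\sum_G|\Delta(G)|\,|\Sur(G,H)|\leq B
\]
for all $H\in\CA_d$ with $\rk H\leq2D$. Then $\sum_G|\Delta(G)|\ll_p\delta+Bp^{-D^2/2}$.
\end{theorem}

\begin{proof}
Put $e_s(t)=p^{\binom s2}\binom ts_p$, with the Gaussian binomial coefficient. For $t\geq1$, the $p$-Pascal rule gives $e_s(t)=u_{s-1}+u_s$, where $u_s=p^{\binom{s+1}2}\binom{t-1}s_p\geq0$ and $u_{-1}=0$. Telescoping, and checking $t=0$ directly, we get
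\[
\Big|\one_{t=0}-\sum_{s<D}(-1)^se_s(t)\Big|\leq e_D(t)\qquad(t\geq0).
\]
Given groups $G$ and $G'$, take $t=\rk L$ and sum over the subgroups $L\leq G'$ with $G'/L\simeq G$. The number $\binom ts_p$ counts the $L'\leq L$ with $L/L'\simeq\BF_p^s$. Sorting the pairs $(L,L')$ by the isomorphism class $H$ of $G'/L'$, we obtain
\begin{equation}\label{eq:bonferroni}
\Big|\one_{G'\simeq G}-\sum_{s<D}(-1)^s\sum_Ha_s(G,H)|\Sur(G',H)|\Big|\leq\sum_Ha_D(G,H)|\Sur(G',H)|,
\end{equation}
where
\[
a_s(G,H)=\frac{p^{\binom s2}}{|\Aut(H)|}\,\#\{K\leq H:K\simeq\BF_p^s,\ H/K\simeq G\}.
\]
A group $H$ has $|\Sur(H,\BF_p^s)|/|\GL_s(\BF_p)|$ subgroups isomorphic to $\BF_p^s$. By \eqref{eq:CL} with $m=0$,
\[
\sum_{G,H}a_s(G,H)=\frac{p^{\binom s2}}{\eta_\infty(p)|\GL_s(\BF_p)|}\ll_p p^{-s^2/2}.
\]
If $\rk G\leq D$ and $G'\in\CA_d$, then only finitely many $H$ contribute to \eqref{eq:bonferroni}, all in $\CA_d$ and of rank at most $2D$. Summing over $G'$ against $\Delta$, and then over $G$, gives
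\[
\sum_{\rk G\leq D}|\Delta(G)|\ll_p\delta\sum_{s\geq0}p^{-s^2/2}+Bp^{-D^2/2}.
\]
Finally, the hypothesis for $H=\BF_p^D$ gives $\sum_{\rk G>D}|\Delta(G)|\leq B/|\GL_D(\BF_p)|\ll_pBp^{-D^2}$.
\end{proof}

\section{Character sums of random matrices}\label{sec:sums}
In this section $M$ is $\gamma$-spread, $Q\in\CA_d$ and $n$ is large. Implicit constants may depend on $p,m,\gamma,d$, but not otherwise on the law of $M$.

\subsection{Fourier expansion}
We begin with two standard estimates. Let $x_1,\dots,x_k$ be distinct entries of $M$, and let $f_1,\dots,f_k$ generate a group $V$. Then
\begin{equation}\label{eq:odlyzko}
\Prob\Big(\sum_ix_if_i=0\Big)\leq\gamma^{\rk V}.
\end{equation}
This is Odlyzko's argument \cite{Od}: choose a basis of $V/pV$ among the $f_i$ and condition on the other $x_i$. Next, write $e(x)=\exp(2\pi\sqrt{-1}\,x)$ for $x\in\BQ_p/\BZ_p=\BZ[1/p]/\BZ$. There is $\theta=\theta(p,d,\gamma)\in(0,1)$ such that
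\begin{equation}\label{eq:theta}
|\BE\,e(xM_{ij})|\leq\theta\qquad\text{if }x\neq0\text{ and }p^dx=0.
\end{equation}
Indeed, the value $1$ would force $M_{ij}$ to be constant modulo $p$, and the admissible laws modulo $p^d$ form a compact set.

Let $\widehat Q=\Hom(Q,\BQ_p/\BZ_p)$, let $\perp$ denote annihilators, and let $\langle f\rangle$ be the subgroup generated by a tuple $f$. For $f\in Q^n$ and $g\in\widehat Q^N$, define
\[
W(f,g)=\prod_{i,j}\BE\,e\big(g_j(f_i)M_{ij}\big),\qquad
s_Q=|Q|^{-n}\sum_{\langle f\rangle=Q}\ \sum_{\langle g\rangle=\widehat Q}W(f,g).
\]
Note that $s_Q=1$ for trivial $Q$. Put $fM=(\sum_iM_{ij}f_i)_j\in Q^N$. Orthogonality of characters gives
\begin{equation}\label{eq:orth}
\sum_{g\in(K^\perp)^N}W(f,g)=|Q/K|^N\,\Prob(fM\in K^N)\qquad(K\leq Q).
\end{equation}

\begin{lemma}\label{lem:fourier}
With the sum running over ordered pairs of complementary subgroups,
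\[
c_Q=\sum_{Q=A\oplus B}\mu(B)\,|B|^{-n}s_A.
\]
\end{lemma}

\begin{proof}
Surjections $\coker M\to Q/K$ are generating tuples $\bar f\in(Q/K)^n$ with $\bar fM=0$. Each has $|K|^n$ lifts to $Q^n$. By \eqref{eq:orth},
\[
|Q/K|^m\,\BE|\Sur(\coker M,Q/K)|=|Q|^{-n}\sum_{\langle f\rangle+K=Q}\ \sum_{g\in(K^\perp)^N}W(f,g).
\]
So the coefficient of $|Q|^{-n}W(f,g)$ in $c_Q$ is $\sum_{K\leq B,\,K+A=Q}\mu(K)$, where $A=\langle f\rangle$ and $B=\langle g\rangle^\perp$. This sum is empty unless $A+B=Q$. In that case $K+A=Q$ is equivalent to $K+(A\cap B)=B$. By \eqref{eq:weisner} the sum vanishes unless $A\cap B=0$, and then it equals $\mu(B)$. When $Q=A\oplus B$, restriction identifies $B^\perp$ with $\widehat A$, so the corresponding $W(f,g)$ add up to $|A|^ns_A$.
\end{proof}

\subsection{Groups of bounded rank}
In this subsection $Q\neq0$ is fixed, and constants may depend on it. Define $a>0$ by $\theta^{a^2}=|Q|^{-2n}$, so that $a\asymp\sqrt n$. Let $V$ be a subgroup of $Q$ or of $\widehat Q$, and let $\Lambda$ be a set of at most $N$ indices.

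We attach to each tuple a subgroup that contains most of its coordinates. This idea comes from Wood's notion of depth \cite{W17,W19}. To obtain exact identities we make a canonical choice, modelled on the filtration and the recursion of Harder and Narasimhan \cite{HN}.

\begin{lemma}\label{lem:core}
For each $f\in V^\Lambda$ there is a unique subgroup $H\leq V$, called the core of $f$, such that
\begin{align}
\#\{i:f_i\in H\setminus H'\}&>a\,\ell(H/H')&&\text{for all }H'<H,\label{eq:C1}\\
\#\{i:f_i\in H''\setminus H\}&\leq a\,\ell(H''/H)&&\text{for all }H\leq H''\leq V.\label{eq:C2}
\end{align}
\end{lemma}

\begin{proof}
Put $\Phi(H)=\#\{i:f_i\in H\}-a\ell(H)$. The conditions say that $\Phi(H')<\Phi(H)$ and $\Phi(H'')\leq\Phi(H)$, so they hold for a maximizer of $\Phi$ of least order. Comparing the contributions of each index, and using $|H_1\cap H_2||H_1+H_2|=|H_1||H_2|$, we see that
\[
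\Phi(H_1\cap H_2)+\Phi(H_1+H_2)\geq\Phi(H_1)+\Phi(H_2).
\]
If $H_1$ and $H_2$ both satisfy the conditions and $H_1\not\leq H_2$, then $\Phi(H_1\cap H_2)<\Phi(H_1)$ and $\Phi(H_1+H_2)\leq\Phi(H_2)$. This is a contradiction.
\end{proof}

\begin{definition}
An $H$-cylinder in $V^\Lambda$ is a set
\[
Z(H,I,u)=\{f\in V^\Lambda:\ f|_I=u,\ f_i\in H\text{ for }i\notin I\},
\]
where $I\subset\Lambda$ and $u\in(V\setminus H)^I$. It is thin if $u$ satisfies \eqref{eq:C2}, and spanning if $H+\langle u\rangle=V$.
\end{definition}

A cylinder with $|I|\leq a$ is thin. Conversely, a thin cylinder has $|I|\leq a\ell(V)$, so there are $n^{O(\sqrt n)}$ thin cylinders.

\begin{lemma}\label{lem:cylinder}
The indicator function of the set of $f\in V^\Lambda$ that generate $V$ and have core $H$ equals
\[
\sum_Z\one_Z+\sum_{Z'}\pm\one_{Z'}.
\]
Here $Z$ runs over the thin spanning $H$-cylinders. The second sum has $n^{O(\sqrt n)}$ terms, possibly repeated, each of the form $Z'=Z(H',I',u')$ with $H'<H$ and $H+\langle u'\rangle=V$.
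\end{lemma}

\begin{proof}
Let $\St(H,\Lambda)$ be the set of $f\in H^\Lambda$ satisfying \eqref{eq:C1}. Condition \eqref{eq:C1} involves only the coordinates in $H$, and \eqref{eq:C2} only those outside $H$. Hence
\begin{equation}\label{eq:strata}
\{f\in V^\Lambda\text{ with core }H\}=\bigsqcup_{Z(H,I,u)\text{ thin}}\{u\}\times\St(H,\Lambda\setminus I).
\end{equation}
Partition $H^\Lambda$ according to the core, and apply \eqref{eq:strata} with ambient group $H$. This gives
\[
\one_{\St(H,\Lambda)}=\one_{H^\Lambda}-\sum_{H'<H}\ \sum_{Z(H',I,u)\text{ thin in }H^\Lambda}\one_{\{u\}\times\St(H',\Lambda\setminus I)}.
\]
By induction on $|H|$, the function $\one_{\St(H,\Lambda)}-\one_{H^\Lambda}$ is a signed sum of $n^{O(\sqrt n)}$ indicators of $H'$-cylinders with $H'<H$.

Every member of $\St(H,\Lambda\setminus I)$ generates $H$, by \eqref{eq:C1}. So the tuples in \eqref{eq:strata} that generate $V$ are those coming from spanning cylinders. Substituting the expansion of $\one_{\St(H,\Lambda\setminus I)}$ into these pieces finishes the proof.
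\end{proof}

For $H\leq Q$ and $L\leq H^\perp$, put
\[
b(H,L)=\frac{|H||L|}{|Q|}\,\gamma^{\rk H+\rk L},\qquad b_*=\max\{b(H,L):H\leq Q,\ L<H^\perp\}.
\]
Clearly $|Q|^{-1}\leq b_*\leq1/p$. Since $|H||L|/|Q|=|L^\perp/H|^{-1}\leq\gamma^{\rk(L^\perp/H)}$ and $L\simeq Q/L^\perp$, subadditivity of the rank gives
\begin{equation}\label{eq:b}
b(H,L)\leq\gamma^{\rk Q}.
\end{equation}
For cylinders $Z\subset Q^n$ and $Z^*\subset\widehat Q^N$, write $W(Z,Z^*)$ for the sum of $W(f,g)$ over $Z\times Z^*$.

\begin{lemma}\label{lem:factor}
Let $Z=Z(H,I,u)$ and $Z^*=Z(L,J,v)$ with $L\leq H^\perp$. Then
\[
W(Z,Z^*)=W(u,v)\prod_{i\notin I}\bigg(|H|\,\Prob\Big(\sum_{j\in J}M_{ij}v_j\in H^\perp\Big)\bigg)
\prod_{j\notin J}\bigg(|L|\,\Prob\Big(\sum_{i\in I}M_{ij}u_i\in L^\perp\Big)\bigg),
\]
where $W(u,v)=\prod_{i\in I,j\in J}\BE\,e(v_j(u_i)M_{ij})$. If also $L^\perp+\langle u\rangle=Q$ and $H^\perp+\langle v\rangle=\widehat Q$, then
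\begin{equation}\label{eq:cylbound}
|Q|^{-n}|W(Z,Z^*)|\leq|Q|^m\,b(H,L)^n.
\end{equation}
\end{lemma}

\begin{proof}
The factors of $W(f,g)$ with $i\notin I$ and $j\notin J$ equal $1$. So the sums over the free coordinates $f_i\in H$ and $g_j\in L$ separate, and orthogonality of characters evaluates each of them. Under the extra hypothesis, \eqref{eq:odlyzko} applies in $\widehat Q/H^\perp\simeq H$ and in $Q/L^\perp\simeq L$. It bounds the factors of the two products by $|H|\gamma^{\rk H}$ and $|L|\gamma^{\rk L}$. Both numbers lie in $[1,|Q|]$, and \eqref{eq:cylbound} follows.
\end{proof}

\begin{theorem}\label{thm:bounded}
For fixed $Q\neq0$,
\begin{equation}\label{eq:main}
s_Q=|Q|^{-n}\sum_{H\leq Q}\ \sum_{Z,Z^*}W(Z,Z^*)+O\big(b_*^n\,n^{O(\sqrt n)}\big),
\end{equation}
where $Z$ runs over the thin spanning $H$-cylinders in $Q^n$, and $Z^*$ over the thin spanning $H^\perp$-cylinders in $\widehat Q^N$. The contribution of $H$ is at most $b(H,H^\perp)^nn^{O(\sqrt n)}$ in absolute value. Moreover
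\[
|s_Q|,\ |c_Q|\leq\gamma^{n\rk Q}\,n^{O(\sqrt n)}.
\]
\end{theorem}

\begin{proof}
Sort the pairs $(f,g)$ in $s_Q$ by their cores $(H,L)$. Suppose first that $L\not\leq H^\perp$. By \eqref{eq:C1} for $L\cap H^\perp<L$, more than $a$ indices $j$ have $g_j\notin H^\perp$. For each of them, \eqref{eq:C1} for $H\cap\ker g_j<H$ gives more than $a$ indices $i$ with $g_j(f_i)\neq0$. Thus $|W(f,g)|\leq\theta^{a^2}=|Q|^{-2n}$ by \eqref{eq:theta}. These pairs contribute at most $|Q|^{m-n}=O(b_*^n)$.

Now let $L\leq H^\perp$, and expand both indicator functions by Lemma \ref{lem:cylinder}. We get $n^{O(\sqrt n)}$ terms
\[
\pm|Q|^{-n}\,W\big(Z(H',I,u),Z(L',J,v)\big)
\]
with $H'\leq H$, $L'\leq L$, $H+\langle u\rangle=Q$ and $L+\langle v\rangle=\widehat Q$. Since $(L')^\perp\geq H$ and $(H')^\perp\geq L$, each term satisfies \eqref{eq:cylbound}. It is therefore $O(b_*^n)$ unless $L'=(H')^\perp$. That equality forces $H'=H$ and $L'=L=H^\perp$, which gives exactly the terms displayed in \eqref{eq:main}.

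The bound for the contribution of $H$ also follows from \eqref{eq:cylbound}, and then \eqref{eq:b} bounds $s_Q$. The bound for $c_Q$ follows from Lemma \ref{lem:fourier}, since $|B|^{-1}\leq\gamma^{\rk B}$ and $\rk A+\rk B=\rk Q$.
\end{proof}

\subsection{Groups of large rank}
Theorem \ref{thm:stability} will also require groups whose rank grows with $n$. For these a weaker estimate is enough.

\begin{theorem}\label{thm:large}
For every $C\geq1$ there are $R_0$ and $n_0$, depending only on $p,m,\gamma,d,C$, such that $|s_Q|\leq e^{-Cn}$ and $|c_Q|\leq e^{-Cn}$ whenever $n\geq n_0$, $Q\in\CA_d$ and $R_0\leq\rk Q\leq C\sqrt n$.
\end{theorem}

\begin{proof}
Put $r=\rk Q$. We will choose a large integer $t$. Implicit constants in this proof may depend on $C$, but not on $Q$ or $t$. As $\ell(Q)\leq dC\sqrt n$, the number of subgroups $K\leq Q$ is $e^{O(n)}$, and $|\mu(K)|\leq e^{O(n)}$ for each of them.

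If $r_M\geq k$, then modulo $p$ some $k$ rows of $M$ lie in the span of the others, which has codimension at least $k$. So \eqref{eq:odlyzko} gives $\Prob(r_M\geq k)\leq2^n\gamma^{k^2}$, and
\begin{equation}\label{eq:crude}
\BE\,|Q|^{2r_M}\leq2^n\sum_{k\geq0}p^{2k\ell(Q)}\gamma^{k^2}\leq 2^ne^{O(\ell(Q)^2+1)}=e^{O(n)}.
\end{equation}

Write $s_Q=|Q|^{-n}\sum_{\langle f\rangle=Q}T(f)$. By M\"obius inversion and \eqref{eq:orth},
\begin{equation}\label{eq:T}
T(f):=\sum_{\langle g\rangle=\widehat Q}W(f,g)=\sum_{K\leq Q}\mu(K)\,|Q/K|^N\,\Prob(fM\in K^N).
\end{equation}
Define $\delta\in(0,1/2]$ by $p^\delta=\gamma^{-1/2}$. Call a generating tuple $f$ \emph{degenerate} if there are a subgroup $H$ with $Q/H\simeq\BF_p^t$ and a set $I$ of at most $\delta n$ indices such that $f_i\in H$ for $i\notin I$.

\medskip
First we bound the contribution of degenerate tuples. Fix $H$, $I$ and $K\leq Q$, and let $\mathcal F$ be the set of generating tuples with $f_i\in H$ for $i\notin I$. Put $t_1=\ell((H+K)/H)$ and $t_2=t-t_1$. The number of lifts to $\mathcal F$ of a given $\bar f\in(Q/K)^n$ is at most
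\[
|K|^{|I|}\,|K\cap H|^{n-|I|}=|K|^np^{-t_1(n-|I|)}\leq|K|^n\gamma^{t_1n/2}.
\]
The number of $\bar f$ with $\bar fM=0$ is $|\Hom(\coker M,Q/K)|\leq|Q|^{r_M}$.

Let $E$ be the event that $f'M=0$ for some generating tuple $f'$ of $Q/(H+K)\simeq\BF_p^{t_2}$ supported on $I$. It occurs whenever some $f\in\mathcal F$ has $fM\in K^N$. By \eqref{eq:odlyzko} and a union bound, $\Prob(E)\leq p^{t_2|I|}\gamma^{t_2N}\leq\gamma^{t_2n/2}$. The Cauchy-Schwarz inequality and \eqref{eq:crude} now give
\[
|Q|^{-n}|Q/K|^N\sum_{f\in\mathcal F}\Prob(fM\in K^N)
\leq|Q|^m\gamma^{t_1n/2}\,\BE\big[|Q|^{r_M}\one_E\big]\leq e^{O(n)}\gamma^{tn/4}.
\]
There are $e^{O(n)}$ triples $(H,I,K)$. By \eqref{eq:T}, the sum of $|Q|^{-n}|T(f)|$ over degenerate $f$ is at most $e^{O(n)}\gamma^{tn/4}$. We fix $t$ so large that this is at most $\frac12e^{-Cn}$.

\medskip
Next let $f$ be a generating tuple that is not degenerate, and put $\delta'=\delta/(dt)$. Start with $H=Q$. As long as $H$ has a subgroup $H'$ of index $p$ with $\#\{i:f_i\in H\setminus H'\}\leq\delta'n$, replace $H$ by $H'$. After $dt$ steps, $Q/H$ would have order $p^{dt}$, hence rank at least $t$, with at most $\delta n$ coordinates of $f$ outside $H$. Then $f$ would be degenerate. So the process stops at some $H$ with $|H^\perp|=|Q/H|<p^{dt}$.

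If $\chi\in\widehat Q\setminus H^\perp$, then $H\cap\ker\chi$ lies in a subgroup of index $p$ in $H$. Hence $\chi(f_i)\neq0$ for more than $\delta'n$ indices $i$. If $g$ generates $\widehat Q$, then at least $\rk H\geq r-dt$ of its coordinates lie outside $H^\perp$. For large $n$ we have $|Q|\theta^{\delta'n}\leq\theta^{\delta'n/2}$. So for $r\geq dt$, \eqref{eq:theta} gives
\[
|T(f)|\leq\sum_{k\geq r-dt}\binom Nk\big(|Q|\theta^{\delta'n}\big)^k|H^\perp|^{N-k}
\leq(2p^{dt})^N\,\theta^{\delta'n(r-dt)/2}.
\]
This is at most $\frac12e^{-Cn}$ once $r$ exceeds a constant. There are at most $|Q|^n$ tuples $f$, so the claim for $s_Q$ follows.

\medskip
Finally, Lemma \ref{lem:fourier} gives $|c_Q|\leq e^{C'n}\max_{Q=A\oplus B}|B|^{-n}|s_A|$ with $C'=O(1)$. Apply the claim for $s_A$ with $C+C'$ in place of $C$, and let $R_1$ be the resulting threshold. The terms with $\rk A\geq R_1$ are at most $e^{-(C+C')n}$. For the others, the trivial bound $|s_A|\leq|A|^N$ gives $|B|^{-n}|s_A|\leq p^{dR_1N-(r-R_1)n}$. This too is at most $e^{-(C+C')n}$ once $r$ exceeds a constant.
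\end{proof}

\section{Cokernel distribution of random matrices}\label{sec:proofs}
\subsection{Independent case}

\begin{proof}[Proof of Theorem \ref{thm:all}]
The bound for $c_Q$ is part of Theorem \ref{thm:bounded}. Define signed measures on $\CA_d$ by
\[
\nu(G)=w_{m,d}(G)\sum_{\substack{Q\in\CA_d\\ \rk Q\leq R}}\frac{c_Q\,\phi_Q(G)}{|Q|^m|\Aut(Q)|},\qquad
\Delta(G)=\Prob(X\simeq G)-\nu(G).
\]
Take $D=\lceil\sqrt{2(R+1)n}\,\rceil$, so that $p^{-D^2/2}\leq\gamma^{(R+1)n}$. Let $H\in\CA_d$ have rank at most $2D$. Surjections onto groups in $\CA_d$ factor through reduction modulo $p^d$, and $H$ has $|\Sur(H,Q)|/|\Aut(Q)|$ subgroups with quotient isomorphic to $Q$. Therefore \eqref{eq:inversion} and Lemma \ref{lem:goursat} give
\[
|H|^m\,\BE|\Sur(X,H)|=\sum_{K\leq H}c_{H/K},\qquad
|H|^m\sum_G\nu(G)|\Sur(G,H)|=\sum_{\substack{K\leq H\\ \rk(H/K)\leq R}}c_{H/K}.
\]
Hence
\[
\Big|\sum_G\Delta(G)|\Sur(G,H)|\Big|\leq\sum_{\substack{K\leq H\\ \rk(H/K)>R}}|c_{H/K}|.
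\]

The group $H$ has at most $p^{4dD^2}=e^{O(n)}$ subgroups. By Theorem \ref{thm:large}, with $C$ large enough, there is a constant $R_0$ such that the terms with $\rk(H/K)\geq R_0$ add up to at most $\gamma^{(R+1)n}$. Only finitely many $Q\in\CA_d$ satisfy $R<\rk Q<R_0$. Each occurs as $H/K$ at most $|Q|^{2D}=e^{O(\sqrt n)}$ times, and Theorem \ref{thm:bounded} applies to it. So the first hypothesis of Theorem \ref{thm:stability} holds with $\delta=\gamma^{(R+1)n}n^{O(\sqrt n)}$.

The coefficients $c_Q$ in $\nu$ are bounded, so $\sum_G|\nu(G)||\Sur(G,H)|\leq e^{O(\sqrt n)}$ by Lemma \ref{lem:goursat}. Since $\Delta+\nu\geq0$, we have $|\Delta|\leq\Delta+2|\nu|$. Thus the second hypothesis holds with $B=e^{O(\sqrt n)}$, and Theorem \ref{thm:stability} gives the result.
\end{proof}

\subsection{Identically distributed case}
Now the entries are copies of $\xi$, and $\xi_1,\xi_2,\dots$ denote further independent copies. We take $\gamma=\max_x\Prob(\xi\equiv x\bmod p)$. As $\xi$ takes at least two values modulo $p$, we have $\gamma^2<\beta$.

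Given $G$, choose $d$ with $p^{d-1}G=0$. Then $X\simeq G$ if and only if $\coker M\simeq G$. Also $w_{m,d}(G)=w_m(G)$, and $\phi_k(G)=0$ for $k>d$.

\begin{proof}[Proof of Theorem \ref{thm:second}]
Write $c_k$ and $s_k$ for $c_Q$ and $s_Q$ with $Q=\BZ/p^k\BZ$. By Lemma \ref{lem:fourier}, $c_1=s_1-p^{-n}$ and $c_k=s_k$ for $k\geq2$. Since $\phi_1(G)=p^m(p^{\rk G}-1)-1$, we have
\[
-\frac{w_m(G)\phi_1(G)}{p^m(p-1)}=\lambda_m(G).
\]
Let $\varphi$ be Euler's function. Theorem \ref{thm:all} with $R=1$ gives
\[
\Prob(\coker M\simeq G)=w_m(G)+\lambda_m(G)p^{-n}+w_m(G)\sum_{k=1}^d\frac{\phi_k(G)\,s_k}{p^{km}\varphi(p^k)}+O\big(\gamma^{2n}n^{C\sqrt n}\big).
\]
If $\xi$ is uniform modulo $p$, then every term of $s_1$ has a vanishing factor, so $s_1=0$. It remains to prove that for $k_0\leq k\leq d$ there is $\sigma<\beta$ with
\begin{equation}\label{eq:cyclic}
s_k=p^{km}\varphi(p^k)\,\kappa_k(n)+O(\sigma^n).
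\end{equation}

Apply Theorem \ref{thm:bounded} to $Q=\BZ/p^k\BZ$, identified with its dual. If $L<H^\perp$ and $(H,L)\neq(0,0)$, then $b(H,L)\leq\gamma/p\leq\gamma^2$. So $b_*\leq\max(\gamma^2,p^{-k})$, which is less than $\beta$ because $k\geq k_0$. For $0<H<Q$ we have $b(H,H^\perp)=\gamma^2<\beta$. Thus only $H=0$ and $H=Q$ matter.

In each of these two cases, one cylinder is the whole space and the other is a single vector with a unit coordinate. Put $\rho(u)=\Prob(\sum_iu_i\xi_i\equiv0\bmod p^k)$. By Lemma \ref{lem:factor},
\[
s_k=p^{km}\sum_u\rho(u)^N+\sum_v\rho(v)^n+O(\sigma^n)
\]
for some $\sigma<\beta$. Here $u\in Q^n$ and $v\in Q^N$ run over the thin spanning $0$-cylinders. There are $n^{O(\sqrt n)}$ of these, and for large $n$ they include all vectors with one or two unit coordinates and zeros elsewhere.

There are $n\varphi(p^k)$ such vectors $u$ with one nonzero coordinate, and they have $\rho(u)=\alpha_k$. For each unit $t$, there are $\binom n2\varphi(p^k)$ vectors $u$ supported on a pair $i<j$ with $u_i$ a unit and $u_j=-tu_i$, and they have $\rho(u)=\beta_{k,t}$. With the corresponding vectors $v$, they give the main term of \eqref{eq:cyclic}. It suffices to bound $\rho(u)$ by a constant less than $\beta$ for every other vector with a unit coordinate, whatever its length. After reordering the coordinates, there are two cases.

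Suppose that $u_1$ is the only unit coordinate and $u_2\neq0$. The congruence forces $\xi_1\equiv0\bmod p$. Given all variables except $\xi_2$, it also determines $\xi_2$ modulo $p$. Hence $\rho(u)\leq\gamma^2<\beta$.

Suppose instead that $u_1,u_2$ are units and $u_3\neq0$. Put $\widehat\xi(x)=\BE\,e(x\xi/p^k)$ for $x\in Q$, and $\beta_{0,1}=1$. Parseval's identity gives
\[
p^{-k}\sum_x|\widehat\xi(x)|^2=\beta_{k,1},\qquad p^{-k}\sum_{p\mid x}|\widehat\xi(x)|^2=\frac{\beta_{k-1,1}}p.
\]
We have $\rho(u)=p^{-k}\sum_x\prod_i\widehat\xi(xu_i)$, and $|\widehat\xi(xu_3)|\leq\theta$ when $x$ is a unit. Apply the Cauchy-Schwarz inequality to the first two factors, separately over units and non-units. This yields
\[
\rho(u)\leq(1-\theta)\frac{\beta_{k-1,1}}p+\theta\beta_{k,1}.
\]
Here $\beta_{k,1}\leq\beta$. For $k\geq2$ we have $\beta_{k-1,1}/p\leq\beta/p<\beta$. For $k=1$, the variable $\xi$ is not uniform modulo $p$, so $\beta_{0,1}/p=1/p<\beta$. This proves \eqref{eq:cyclic}.
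\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:criterion}]
Suppose that $\xi$ is not uniform modulo $p$, and take $G=0$. The sum in Theorem \ref{thm:second} is $-\kappa_1(n)$. Since $\kappa_1(n)\geq\binom n2\beta^N$ dominates both $p^{-n}$ and $\sigma^n$, the formula fails.

Now let $\xi$ be uniform modulo $p$, so that $\sigma<\beta=1/p$ and $\alpha_2,\beta_{2,1}\leq1/p$. For $G=\BZ/p\BZ$ the sum is $-p^m(p-1)\kappa_2(n)$. If $\alpha_2$ or $\beta_{2,1}$ equals $1/p$, then $\kappa_2(n)\gg np^{-n}$, and the formula fails again. If both are smaller than $1/p$, then $\kappa_k(n)=o(p^{-n})$ for every $k\geq2$, and the formula holds. Indeed $\alpha_k\leq\alpha_2$, and $\beta_{k,t}\leq\beta_{k,1}\leq\beta_{2,1}$ by the Cauchy-Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:corank}]
For any $\gamma$-spread $M$, apply Theorem \ref{thm:all} with $d=R=1$. The function $\phi_1(\BF_p^i)=p^m(p^i-1)-1$ equals $-1$ at $i=0$ and is nonnegative for $i\geq1$. It has mean zero under $\pi_m$ by \eqref{eq:CL}. So $\sum_i\pi_m(i)|\phi_1(\BF_p^i)|=2\pi_m(0)$. As $c_1=p^m(\BE\,p^{r_M}-1-p^{-m})$, the first claim follows. The second follows from $c_1=s_1-p^{-n}$ and \eqref{eq:cyclic}, because $1/p<\beta$ and $\gamma^2<\beta$.
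\end{proof}

\begin{remark}
Let $\xi$ be neither constant nor uniform modulo $p$, and fix $d$. Then
\[
\sum_{G\in\CA_d}|\Prob(X\simeq G)-w_{m,d}(G)|\asymp n\alpha_1^n+n^2\beta^n\qquad(n\to\infty).
\]
The upper bound follows from Theorem \ref{thm:all} with $R=1$ and \eqref{eq:cyclic}, since $\alpha_k\leq\alpha_1$ and $\beta_{k,t}\leq\beta$. The lower bound comes from $G=0$. As $\max(\alpha_1,\beta)\leq\gamma<\sqrt\beta$, the true rate is exponentially faster than the bound in \cite{L26}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
We may assume that $1/p+\epsilon<1$. Apply Theorem \ref{thm:all} with $R$ so large that $\gamma^{R+1}<1/p$. It suffices to expand $c_Q$ for each fixed $Q\neq0$. By Lemma \ref{lem:fourier} and Theorem \ref{thm:bounded}, $c_Q=s_Q+O(p^{-n})$. The error in \eqref{eq:main} is acceptable because $b_*\leq1/p$.

By Lemma \ref{lem:factor}, the term of \eqref{eq:main} indexed by $Z(H,I,u)$ and $Z(H^\perp,J,v)$ is
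\[
\tau_n(H,u,v)=W(u,v)\,|H|^{-|I|}\,|Q/H|^{m-|J|}\,\rho_H(u)^{N-|J|}\rho_{H^\perp}(v)^{n-|I|},
\]
where $\rho_H(u)=\Prob(\sum_{i\in I}\xi_iu_i\in H)$, and similarly for $\rho_{H^\perp}(v)$.

Choose $k$ with $\theta^k<\epsilon/2$. If $|I|>k|Q|$, then some element outside $H$ occurs at least $k$ times in $u$. Given the other variables, the event defining $\rho_H(u)$ determines a sum of $k$ copies of $\xi$ modulo $p$. Fourier inversion on $\BF_p$ and \eqref{eq:theta} then give $\rho_H(u)\leq1/p+\theta^k$. The same holds for $v$ if $|J|>k|Q|$. There are $n^{O(\sqrt n)}$ terms, and $|I|,|J|=O(\sqrt n)$. So the terms with $\max(|I|,|J|)>k|Q|$ add up to $O((1/p+\epsilon)^n)$.

For large $n$, all cylinders with $|I|,|J|\leq k|Q|$ are thin. The value $\tau_n$ depends on the sequences $u$ and $v$, but not on their positions. Writing $|u|$ and $|v|$ for their lengths, we conclude that
\begin{equation}\label{eq:explicit}
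c_Q=\sum_{H\leq Q}\ \sum_{u,v}\binom n{|u|}\binom N{|v|}\tau_n(H,u,v)+O\big((1/p+\epsilon)^n\big).
\end{equation}
Here $u$ runs over the sequences in $Q\setminus H$ that generate $Q/H$, and $v$ over the sequences in $\widehat Q\setminus H^\perp$ that generate $\widehat Q/H^\perp$. Both have length at most $k|Q|$ and may be empty.

For large $n$, each summand is a polynomial in $n$ times $(\rho_H(u)\rho_{H^\perp}(v))^n$. The base is at most $\gamma^{\rk Q}<1$ by \eqref{eq:odlyzko}. We move the summands with base at most $1/p$ into the error term and take real parts.
\end{proof}

\subsection{Bernoulli case}
We finish with square matrices whose entries are $0$ or $1$.

\begin{corollary}\label{cor:bernoulli}
Let $m=0$, let the entries of $M$ be independent and uniform on $\{0,1\}$, and fix a group $G$ of rank $r$. There is $\sigma<1/2$ such that
\[
\frac{\Prob(\coker M\simeq G)}{w_0(G)}=
\begin{cases}
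1-n(n+1)2^{-n}+O(\sigma^n),&p\text{ odd},\\
1-\big((2^r-1)n(n+1)+2^r-2\big)2^{-n}+O(\sigma^n),&p=2.
\end{cases}
\]
\end{corollary}

\begin{proof}
Here $\alpha_k=\beta_{k,1}=1/2$, and $\beta_{k,t}=1/4$ for $t\neq1$. So $\kappa_k(n)=n(n+1)2^{-n}+O(n^24^{-n})$. The sum $\sum_{k\geq k_0}\phi_k(G)$ telescopes to $-|\Sur(G,\BZ/p^{k_0-1}\BZ)|$. For odd $p$ this is $-1$, and $p^{-n}$ is absorbed in the error. For $p=2$ it is $1-2^r$, and $\lambda_0(G)=(2-2^r)w_0(G)$. Now apply Theorem \ref{thm:second}.
\end{proof}

\begin{remark}\label{rmk:infinite}
Let $p=2$ and $m=0$, and let $\xi\in\{0,1\}$ satisfy $\Prob(\xi=0)=(1+z)/2$ with $0<z<\sqrt2-1$. Then $\gamma^2<1/2$, so for $G=0$ the proof of Theorem \ref{thm:poly} works with $d=R=1$. For every $\epsilon>0$ and every sufficiently large fixed $K$, it gives
\[
\Prob(\det M\text{ is odd})=\eta_\infty(2)\bigg(1-2\sum_{k=1}^K\binom nk\Big(\frac{1+z^k}2\Big)^n\bigg)+O\big((1/2+\epsilon)^n\big).
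\]
Thus an arbitrarily small bias places infinitely many terms ahead of the Haar term $2^{-n}$.
\end{remark}

\end{document}
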